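# Implicit Bias of Nonlinear RNNs: A Barrier to Long Memory at Every Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) have trouble learning long-term dependencies, and the usual explanation is that their gradients vanish. Emami et al. made this rigorous for stable linear RNNs of infinite width in the kernel regime. We prove that nonlinear RNNs face an obstruction that persists when gradients do not vanish. Our results cover tanh networks of polynomial width in the feature-learning regime, with Gaussian or orthogonal recurrent weights of any gain, including the edge of chaos.

The main result is a large deviation bound. With probability at least $1-\exp(-nr^{9/10})$, a random network of width $n$ depends by less than $r$ on inputs that are more than $O(\log(1/r))$ steps old. Since $9/10<1$, a weak long-term dependence costs more entropy than it can repay in loss. Consequently, Langevin training at temperature $\lambda$ makes almost no progress for time $\exp(c\lambda^9n)$ on any task whose label cannot be predicted from the last $O(\log(1/\lambda))$ inputs. On a recall task the same dynamics eventually reaches a good solution, so the failure is one of optimization.

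## 1 Introduction

An RNN can represent long delays, yet gradient-based training often fails to find them [BSF94]. Emami, Sahraee-Ardakan, Pandit, Rangan and Fletcher [ESP+21] explained this for linear RNNs. They showed that an infinitely wide linear RNN trains like a convolution whose coefficient at lag $j$ has learning rate of order $j\nu_W^{j}$, where $\nu_W$ is the variance of the recurrent weights. For $\nu_W<1$, long lags are learned exponentially slowly.

This leaves open whether the bias is a property of the RNNs used in practice. Those networks are nonlinear, have finite width and change their features during training. Moreover, a bounded activation removes the need for $\nu_W<1$. In the linear theory the bias disappears at $\nu_W=1$, which suggests that a critical gain or an orthogonal recurrent matrix should remove it in general.

We show that it does not. A nonlinear RNN driven by unpredictable inputs forgets at every gain, and its forgetting is stable under large deviations of the weights. This creates a free-energy barrier between the initialization and every network with long memory. We study training by gradient flow with a small amount of noise and weight decay.

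**Main Contributions:**

- We bound the probability that a finite nonlinear RNN has long memory (Theorem 3.1). The bound holds in the ordered, critical and chaotic phases, for Gaussian and for orthogonal weights. Its logarithmic memory horizon has the right order (Proposition 3.2).
- We prove a lower bound on the training time that is exponential in the width (Theorem 4.1). All weights are trained, with no linearization. The bound holds for every bounded label that cannot be predicted from recent inputs.
- We show that on a recall task the same dynamics succeeds in the limit of infinite time (Theorem 4.2). Thus the lower bound is not caused by limited capacity or by excessive regularization.

**Prior Work.** The closest rigorous result is [ESP+21]. Slow training of linear RNNs is also studied in [LHEL21]. For nonlinear RNNs, the tangent kernel is computed in [AWBB21], and convergence near initialization is proved in [ALS19, CE24]. Miller and Hardt [MH19] show that contractive RNNs can be replaced by models with a finite window, and [WLL24] shows that stably approximable targets have exponentially decaying memory. We assume neither contraction nor stability, and we allow the features to move.

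Mean-field theory predicts that inputs limit the memory of a *typical* random network [TA11, SGH18]. In particular, Chen, Pennington and Schoenholz [CPS18] observe, with untied weights, that input noise destroys the critical point of signal propagation, and they relate this to trainability in experiments. That observation underlies Step 2 of our Lemma C.3. Trained weights are not typical, however, so a theorem about training requires control of exponentially rare weights.

The stationary law of Langevin training for RNNs is studied by mean-field methods in [BFHP26]. In [TGH+26], properties of the initialization are transferred along Langevin dynamics in order to prove convergence. Our passage from a large deviation bound to a hitting time follows the method of free-energy wells [BGJ20]. To handle weight sharing we use a quantitative form of the averaged density identity of [BG95, MS02], and adaptive Gaussian conditioning as in [BM11]. To our knowledge, neither the large deviation bound for memory nor the resulting barrier was previously known.

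## 2 Nonlinear RNN and Training Models

**Nonlinear RNNs.** The network maps a sequence $\mathbf x=(x_0,\dots,x_{T-1})$, with $x_t\in\mathbb R^{n_x}$, to a scalar:

$$
z_t=\frac1{\sqrt n}Wh_{t-1}+Fx_t,\qquad h_t=\phi(z_t),\qquad f(\mathbf x,\theta)=\frac1nCh_{T-1}.\tag{1}
$$

Here $h_{-1}=0$, the width is $n\ge3$, and $\theta=(W,F,C)$. The factor $1/n$ in the output is the feature-learning scaling of [YH21].

**Initialization.** Fix any $\nu_W,\nu_F,\nu_C>0$. Under the initial law $P_0$, the three parameters are independent. The entries of $F$ and $C$ are i.i.d. $\mathcal N(0,\nu_F)$ and $\mathcal N(0,\nu_C)$. In the *Gaussian model*, $W$ has i.i.d. $\mathcal N(0,\nu_W)$ entries. In the *orthogonal model*, $W/\sqrt{\nu_Wn}$ is a Haar orthogonal matrix.

**Assumptions.** Let $V(q)=\mathbb E\phi(g)^2$ for $g\sim\mathcal N(0,q)$.

- **(A1)** The activation satisfies $|\phi|\le1$, has four bounded continuous derivatives, and is not an even function. Also $|qV'(q)|\le V(q)$ for all $q>0$.
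- **(A2)** The inputs satisfy $\|x_t\|=1$ and $\|\mathbb E[x_t\mid x_0,\dots,x_{t-1}]\|\le1-\delta$ for some $\delta>0$.

Since $qV'(q)=\mathbb E[g\phi'(g)\phi(g)]$, the last condition in (A1) follows from $|g\phi'(g)|\le|\phi(g)|$. Thus (A1) holds for tanh and erf. It also holds for the logistic function, for which $V(q)=\frac14+\frac14V_{\tanh}(q/4)$.

Assumption (A2) says that the next input is never almost certain. It allows random bits and dependent streams of one-hot tokens. A Gaussian bias can be included by appending a constant coordinate to the inputs and renormalizing.

Throughout, $B$ and $c$ denote positive constants that may change from line to line. All constants depend only on $\phi,\delta,\nu_W,\nu_F,\nu_C$.

**Order and Chaos.** The equation $q=\nu_WV(q)+\nu_F$ has a unique solution $q_*$ (Appendix C.3). Put $\chi=\nu_W\mathbb E\phi'(g)^2$ with $g\sim\mathcal N(0,q_*)$. In mean-field theory, squared backpropagated gradients are multiplied by $\chi$ at each step [CPS18]. They vanish in the ordered phase $\chi<1$ and explode in the chaotic phase $\chi>1$. The case $\chi=1$ is the edge of chaos. We place no restriction on $\chi$.

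**Memory.** Fix $j\le T$. A *twin pair* $(\mathbf x^+,\mathbf x^-)$ consists of two sequences from the input law that share their last $j$ inputs and are conditionally independent given those inputs. The memory of the network beyond $j$ steps is

$$
\mathcal M_j(\theta)=\mathbb E\,|f(\mathbf x^+,\theta)-f(\mathbf x^-,\theta)|.
$$

This is the mean change in the output when the distant past is resampled.

**Langevin Training.** For a label $y$, let $\mathcal L(\theta)=\frac12\mathbb E(f(\mathbf x,\theta)-y)^2$. Let $\widehat{\mathcal L}$ be its empirical version on $N$ i.i.d. samples. We allow $N=\infty$, meaning $\widehat{\mathcal L}=\mathcal L$. In the standardized coordinates $\vartheta=(W/\sqrt{\nu_W},F/\sqrt{\nu_F},C/\sqrt{\nu_C})$, training starts from $P_0$ and follows

$$
d\vartheta_\tau=-n\nabla\widehat{\mathcal L}\,d\tau-\lambda\vartheta_\tau\,d\tau+\sqrt{2\lambda}\,d\mathbf B_\tau,\tag{2}
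$$

where $\mathbf B$ is a Brownian motion and $\lambda>0$ is the temperature. The factor $n$ is the feature-learning rate. In the orthogonal model, $W$ stays on its manifold: we use the Riemannian gradient and Brownian motion for $W$, with no weight decay. In both models (2) is a nonexplosive diffusion, reversible with respect to

$$
\pi(d\theta)\propto e^{-n\widehat{\mathcal L}(\theta)/\lambda}P_0(d\theta).
$$

In the Gaussian model its law converges to $\pi$ in total variation. See [BGL14] for background.

## 3 Memory of Random RNNs

We first show how unlikely long memory is under the initial law.

**Theorem 3.1.** *Assume (A1) and (A2), and consider either the Gaussian or the orthogonal model. There are constants $B_0,r_0>0$ such that, if*

$$
0<r\le r_0,\qquad B_0\log(1/r)\le j\le T,\qquad n\ge r^{-4}T^3\log n,\tag{3}
$$

*then*

$$
P_0(\mathcal M_j\ge r)\le\exp(-nr^{9/10}).
$$

*Proof.* See Appendix B.1. ∎

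Short memory is much more likely.

**Proposition 3.2.** *Consider the Gaussian model with $\phi=\tanh$ and i.i.d. uniform inputs in $\{\pm1\}$. For fixed $0\le j<T$ and $r>0$,*

$$
\liminf_{n\to\infty}\frac1n\log P_0(\mathcal M_j\ge r)\ge-B^{j+1}r^2.
$$

*Proof.* See Appendix B.2. ∎

Call $-\frac1n\log P_0(\mathcal M_j\ge r)$ the cost of memory $r$. For small $r$ and $j\le c\log(1/r)$, this cost is asymptotically at most $r^{3/2}$. For $j\ge B_0\log(1/r)$, it is at least $r^{9/10}$. The two costs lie on opposite sides of $r$, the largest reduction in loss that such memory can provide on the tasks of Section 4.

Theorem 3.1 is not a contraction statement, since in the chaotic phase the hidden states of twins need not approach each other. We show instead that their difference is spread over so many directions that no readout of typical norm detects it. An event of probability $e^{-ns}$ can shift entries of the hidden-state Gram matrix by about $\sqrt s$. We prove that the part of this matrix that records the distant past is still at most $s^{1.23}$. It is essential that this exponent exceeds one.

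## 4 Implicit Bias of Trained RNNs

We now turn to training. The predictor $f=0$ has loss $\frac12\mathbb Ey^2$.

**Theorem 4.1.** *In the setting of Theorem 3.1, assume (3), with $r_0$ sufficiently small. Let $y$ be any label with*

$$
|y|\le1,\qquad\mathbb E[y\mid x_{T-j},\dots,x_{T-1}]=0.
$$

*Run (2) with $16r^{1/10}\le\lambda\le1$ and $n/r^2\le N\le\infty$. With probability at least $1-Be^{-cnr^2}$ over the data, the initialization and the noise,*

$$
\mathcal L(\theta_\tau)\ge\tfrac12\mathbb Ey^2-3r\qquad\text{for all }\ \tau\le\exp\!\big(nr^{9/10}/8\big).
$$

*Proof.* See Appendix B.3. ∎

Taking $r=c\lambda^{10}$, lags beyond $B\log(2/\lambda)$ remain unlearned for time $\exp(c\lambda^9n)$. At a fixed temperature, a constant lag and a width of order $T^3\log T$ already give time $e^{\Omega(n)}$. The temperature may also tend to zero, as fast as a constant times $\max\{e^{-cj},(T^3\log n/n)^{1/40}\}$.

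One might suspect that noise and weight decay simply make long memory a poor solution. The next theorem rules this out.

**Theorem 4.2.** *Consider the Gaussian model with $\phi=\tanh$, i.i.d. uniform inputs in $\{\pm1\}$, and $y=x_{T-1-j}$, where $1\le j<T$. If $N=\infty$, $n\ge Bj$ and $\lambda\le c/j^2$, then*

$$
\lim_{\tau\to\infty}\mathbb P\big(\mathcal L(\theta_\tau)\le0.02\big)\ge1-e^{-n}.
$$

*Proof.* See Appendix B.4. ∎

For small $\lambda$, large $n$ and

$$
B\log(1/\lambda)\le j\le c\lambda^{-1/2},
$$

both theorems apply to this recall task. Training eventually brings the loss below $0.02$, but for a time exponential in $n$ it stays above $\frac12-3r$. This happens for every value of $\nu_W$.

## 5 Conclusion

Nonlinear RNNs have a bias toward short memory that survives finite width, feature learning, critical gain and orthogonal constraints. Under Langevin training, it takes the form of a barrier whose crossing time is exponential in the width.

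The results do not cover noiseless gradient descent, unbounded activations or gated architectures. The variances are fixed as the lag grows, so the results also do not exclude shrinking $\nu_F$ with the lag until the network is almost linear. We have not optimized the exponents.

## Appendix A Background on Gaussian Vectors

We use the following standard facts.

**Interpolation.** Suppose that $K_\alpha=K_0+\alpha E$ is positive semidefinite for $\alpha\in[0,1]$, and that $H$ has two bounded continuous derivatives. For $g\sim\mathcal N(0,K_\alpha)$,

$$
\frac d{d\alpha}\mathbb EH(g)=\frac12\sum_{p,p'}E_{pp'}\,\mathbb E\,\partial_p\partial_{p'}H(g).\tag{4}
$$

By (A1) and two applications of (4), for $k\le4$ the function $K\mapsto\mathbb E\prod_{i\le k}\phi(g_i)$ has bounded first and second derivatives on the positive semidefinite cone.

**Mehler's formula.** Let $g,g'$ be centered and jointly Gaussian, with variance $q$ and correlation $\rho$. Then $\mathbb E\phi(g)\phi(g')=\sum_ka_k\rho^k$, where the $a_k$ are the squared Hermite coefficients of $\phi(\sqrt q\,\cdot)$. In particular, $a_1=q(\mathbb E\phi'(g))^2$.

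**Concentration** [BLM13]. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $e^{-a^2/2L^2}$. Hence each of the bounds $\|W\|\le4\sqrt{\nu_Wn}$ and $\|\xi\|\le3\sqrt n$, for $\xi\sim\mathcal N(0,I_n)$, fails with probability at most $e^{-2n}$.

We also use Hoeffding's inequality and the bounded differences inequality. The latter states that if changing any one of $M$ independent variables changes $H$ by at most $a$, then $\mathbb Ee^{\beta(H-\mathbb EH)}\le e^{\beta^2Ma^2/8}$.

## Appendix B Proofs

### B.1 Proof of Theorem 3.1

For a twin pair, put $d=\frac12(h_{T-1}(\mathbf x^+)-h_{T-1}(\mathbf x^-))$. Let $d'$ come from an independent twin pair, and define

$$
\Omega(W,F)=\frac1n\mathbb E|\langle d,d'\rangle|.
$$

The following lemma is proved in Appendix C.

**Lemma B.1.** *There are constants $B,s_0>0$ such that, if $0<s\le s_0$, $B\log(1/s)\le j\le T$ and $ns^4\ge BT^3\log n$, then $P_0(\Omega>s^{1.23})\le e^{-ns}$.*

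Fix $W$ and $F$. Then $\mathcal M_j=\frac2n\mathbb E|Cd|$ is a seminorm in $C$. For a unit vector $v$,

$$
\mathbb E|\langle v,d\rangle|\le\big\|\mathbb E[\operatorname{sign}\langle v,d\rangle\,d]\big\|\le\big(\mathbb E|\langle d,d'\rangle|\big)^{1/2}=\sqrt{n\Omega}.
$$

So $\mathcal M_j$ is $2\sqrt{\Omega/n}$-Lipschitz in $C$. Its mean over $C$ is at most $2\sqrt{\nu_C/n}\le r/2$. Gaussian concentration gives

$$
P_0(\mathcal M_j\ge r\mid W,F)\le\exp\!\Big(-\frac{nr^2}{32\nu_C\Omega}\Big).
$$

Take $s=2r^{9/10}$. For suitable $B_0$ and $r_0$, condition (3) implies the hypotheses of Lemma B.1. Since $s^{1.23}\le3r^{1.107}$,

$$
P_0(\mathcal M_j\ge r)\le e^{-2nr^{0.9}}+e^{-cnr^{0.893}}\le e^{-nr^{0.9}}
$$

when $r_0$ is small. ∎

### B.2 Proof of Proposition 3.2

Let $\mathbf x,\mathbf x'$ be independent inputs and put $\gamma_t=x_tx_t'$. By [Yan19], for fixed inputs $\frac1n\langle h_t(\mathbf x),h_t(\mathbf x')\rangle$ converges in probability to $G_t=\mathbb E\phi(g)\phi(g')$. Here $g,g'$ are centered Gaussians with covariance $\nu_WG_{t-1}+\nu_F\gamma_t$, where $G_{-1}=0$. Their common variance lies in $[\nu_F,\nu_F+\nu_W]$ and does not depend on the inputs.

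By Mehler's formula, $G_{T-1}$ is a power series in $\gamma_0,\dots,\gamma_{T-1}$ with nonnegative coefficients. Since $\tanh'>0$, the coefficient of $\gamma_{T-1-j}$ is at least $c^{j+1}$. Every monomial in the $\gamma_t$ has nonnegative mean. Therefore the vector $v=\mathbb E[x_{T-1-j}h_{T-1}]$ satisfies

$$
\|v\|^2/n\to\mathbb E[\gamma_{T-1-j}G_{T-1}]\ge c^{j+1}
$$

in probability. Finally,

$$
\mathcal M_j\ge\mathbb E\big[x^+_{T-1-j}(f(\mathbf x^+)-f(\mathbf x^-))\big]=Cv/n.
$$

Given $v$, the right side is $\mathcal N(0,\nu_C\|v\|^2/n^2)$. The Gaussian tail estimate proves the claim. ∎

### B.3 Proof of Theorem 4.1

**Correlation with the label is rare.** Let $\widehat{\mathbb E}$ denote the training average, and put

$$
S(\theta)=\max\{\mathbb E[yf],\widehat{\mathbb E}[yf]\},\qquad U(\theta)=\widehat{\mathcal L}(\theta)-\tfrac12\widehat{\mathbb E}y^2.
$$

Then $U\ge-S$ and $\mathcal L\ge\frac12\mathbb Ey^2-S$. It is enough to bound the exit time $\tau_*$ from $\{S<3r\}$.

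Given a labelled example $(\mathbf x^+,y)$, draw its twin $\mathbf x^-$ conditionally independently given the last $j$ inputs. Then $\mathbb E[yf(\mathbf x^-)]=0$, so $\mathbb E[yf]\le\mathcal M_j$.

If $\|C\|\le3\sqrt{\nu_Cn}$, then $|yf|\le3\sqrt{\nu_C}$. For each such $\theta$, Hoeffding's inequality shows that $\widehat{\mathbb E}[yf]-\mathbb E[yf]>r$ has probability at most $e^{-cNr^2}\le e^{-cn}$. With Theorem 3.1 this gives

$$
\mathbb E_{\rm data}P_0(S>2r)\le3e^{-nr^{0.9}}.\tag{5}
$$

**The starting point.** Let $\mathcal A=\{S\le2r,\ U\le r\}$. As a function of $C$, the quantity $(\widehat{\mathbb E}f^2)^{1/2}$ is $n^{-1/2}$-Lipschitz and has mean at most $\sqrt{\nu_C/n}$. When it is at most $r/2$, we have $U\le r$. Hence

$$
\mathbb E_{\rm data}P_0(\mathcal A^c)\le Be^{-cnr^2}.\tag{6}
$$

**The exit time.** Fix the data and let $\mu=e^{-nU/\lambda}P_0$. The diffusion is $\mu$-symmetric, with Dirichlet form $\lambda\int\|\nabla v\|^2d\mu$. Let $Q_\tau$ be its semigroup killed at $\tau_*$, and take $v=\min\{1,(3r-S)_+/r\}$.

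The chain rule gives, for every input,

$$
\|\nabla f\|\le B^T(1+\|C\|/\sqrt n)(1+\|W\|/\sqrt n)^T.
$$

Since $n\ge T$, it follows that $\int\|\nabla S\|^4dP_0\le e^{BT}$. Thus $v$ has finite energy. It is continuous and vanishes outside $\{S<3r\}$, so it lies in the form domain of the killed process.

Now $\mathbb P_\theta(\tau_*\le\tau)\le1-Q_\tau v(\theta)$. By the spectral theorem and $1-e^{-a}\le a$,

$$
\int v\,\mathbb P_\theta(\tau_*\le\tau)\,d\mu\le\int v(1-v)\,d\mu+\langle v,v-Q_\tau v\rangle_\mu\le\int\big(v(1-v)+\tau\lambda\|\nabla v\|^2\big)d\mu.
$$

The last integrand vanishes almost everywhere outside $\{2r<S<3r\}$, and on that set $\mu\le e^{3nr/\lambda}P_0$. On $\mathcal A$ we have $P_0\le e^{nr/\lambda}v\mu$. Therefore

$$
\mathbb P(\tau_*\le\tau\mid{\rm data})\le P_0(\mathcal A^c)+e^{4nr/\lambda}\int_{S>2r}\Big(1+\frac{\tau}{r^2}\|\nabla S\|^2\Big)dP_0.
$$

Average over the data and apply Cauchy–Schwarz with (5). We have $4nr/\lambda\le nr^{0.9}/4$. For $\tau=e^{nr^{0.9}/8}$, the second term is therefore at most

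$$
r^{-2}\exp(BT-nr^{0.9}/8)\le e^{-nr^2},
$$

by (3). Together with (6), this proves the theorem. ∎

### B.4 Proof of Theorem 4.2

We add a delay line to a random network. Choose disjoint sets $I_0,\dots,I_j$ of $k=\lfloor n/(j+1)\rfloor$ neurons each. Let $A=B\sqrt j$ with $B$ large, and define $\theta^*$ by

$$
F^*=A\mathbf 1_{I_0},\qquad\frac{W^*}{\sqrt n}=\frac Ak\sum_{l=1}^j\mathbf 1_{I_l}\mathbf 1_{I_{l-1}}^{\mathsf T},\qquad C^*=\frac nk\mathbf 1_{I_j}^{\mathsf T}.
$$

In standardized coordinates, $\|\vartheta^*\|^2\le Bnj^2$.

Consider $\theta=\theta^*+\theta^0$ with $\theta^0\sim P_0$. With probability at least $1-2e^{-2n}$, the vector $W^0h_{t-1}/\sqrt n+F^0x_t$ has norm at most $(4\sqrt{\nu_W}+3\sqrt{\nu_F})\sqrt n$ for all inputs and times. By the choice of $A$, at most $k/100$ of its coordinates exceed $A/4$ in absolute value, and $\tanh(A/4)\ge0.95$.

Let $\bar h_{l,t}$ be the mean of $h_t$ over $I_l$. We claim that $x_{t-l}\bar h_{l,t}\ge0.93$ for $t\ge l$. The planted input to $I_l$ is $Ax_t$ if $l=0$, and $A\bar h_{l-1,t-1}$ otherwise. By induction on $l$, it has sign $x_{t-l}$ and size at least $A/2$. Hence $x_{t-l}\bar h_{l,t}\ge0.99\cdot0.95-0.01\ge0.93$.

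The output is $\bar h_{j,T-1}+C^0h_{T-1}/n$. The second term has mean square at most $\nu_C/n$ over $C^0$. By Markov's inequality, $\mathcal L(\theta)\le0.01$ with probability at least $1/2$.

The density of the shifted Gaussian law with respect to $P_0$ has second moment $e^{\|\vartheta^*\|^2}$. Cauchy–Schwarz therefore gives $P_0(\mathcal L\le0.01)\ge\frac14e^{-Bnj^2}$. It follows that

$$
\pi(\mathcal L>0.02)\le4\exp(Bnj^2-0.01n/\lambda)\le e^{-n}.
$$

The law of $\theta_\tau$ converges to $\pi$, which completes the proof. ∎

## Appendix C Large Deviations for Recursions with Shared Weights

This appendix proves Lemma B.1. We estimate $\Omega$ on a finite sample of twin pairs. We first bound the fluctuations of independent neurons, then propagate these bounds through time, and finally account for weight sharing.

### C.1 A sample of twins

Set

$$
M=\lceil s^{-3/2}\rceil,\qquad m=\lceil B_1\log(1/s)\rceil,\qquad t_k=T-1-(12-k)m\quad(0\le k\le12).
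$$

We choose $B_1$ large and then $s_0$ small. The hypothesis on $j$ lets us assume $j>12m$, so twins have equal inputs from time $t_0$ onward. We write $X\lesssim Y$ for $X\le Bm^BY$.

Draw $M$ independent twin pairs $(\mathbf x^{a+},\mathbf x^{a-})$. For $a\ne b$ and $t\ge t_0$, put $\gamma^{ab}_t=\langle x^{a+}_t,x^{b+}_t\rangle$. Call a time $t$ *good* for $(a,b)$ if

$$
\gamma^{ab}_{t-1}\le1-\delta/2\qquad\text{and}\qquad\gamma^{ab}_t\ge-1+\delta/2.
$$

Call the sample *regular* if, for all $a\neq b$ and $1\le k\le11$, the interval $[t_k,t_{k+1})$ contains at least $\delta^2m/100$ good times.

**Lemma C.1.** *The sample is regular with probability at least $3/4$.*

*Proof.* By (A2), the conditional mean of $\gamma_t^{ab}$ given the pasts of $\mathbf x^{a+}$ and $\mathbf x^{b+}$ has absolute value at most $1-\delta$. Since $|\gamma_t^{ab}|\le1$, each of the two inequalities defining a good time has conditional probability at least $\delta/4$. Split an interval into blocks of two steps. Each block ends at a good time with conditional probability at least $\delta^2/16$. Comparison with a binomial variable and a union bound give failure probability at most $11M^2e^{-cm}\le1/4$. ∎

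Index the $2M$ sequences by $p=(a,\sigma)$, with $\sigma=\pm1$. A *swap* exchanges $(a,+)$ and $(a,-)$ for all $a$ in some subset. For a symmetric $2M\times2M$ matrix $K$, let $K^\circ$ be its average over all swaps, and put

$$
\widetilde K=K-K^\circ,\qquad[K]_{ab}=\frac14\sum_{\sigma,\sigma'}\sigma\sigma'K_{(a,\sigma),(b,\sigma')}.
$$

The entries of $\widetilde K$ between two twins are zero. Define

$$
\Delta_1(K)=\operatorname*{avg}_p|\widetilde K_{pp}|,\qquad\Delta_2(K)=\operatorname*{avg}_{p,p'}|\widetilde K_{pp'}|,\qquad\Delta_3(K)=\operatorname*{avg}_{a\ne b}|[K]_{ab}|,
$$

where the second average is over $p,p'$ in different pairs. Let $\Delta(K)=\Delta_1(K)+\Delta_2(K)+1/M$, and let $\|K\|_\infty$ be the largest absolute entry.

If $G$ is the Gram matrix $\frac1n\langle h^p_{T-1},h^{p'}_{T-1}\rangle$, then

$$
\widehat\Omega:=\Delta_3(G)=\operatorname*{avg}_{a\ne b}\frac1n|\langle d^a,d^b\rangle|
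$$

is an unbiased estimate of $\Omega$.

### C.2 Fluctuations of independent neurons

Write $\Phi(K)=\mathbb E\,\phi(g)\phi(g)^{\mathsf T}$ for $g\sim\mathcal N(0,K)$. The next lemma shows that when $K$ is almost invariant under swaps, the fluctuations that break this invariance are small.

**Lemma C.2.** *Let $K\succeq0$ with $\|K\|_\infty\le\nu_W+\nu_F+1$. Let $g_1,\dots,g_n$ be i.i.d. $\mathcal N(0,K)$, and put $\eta=\frac1n\sum_i\phi(g_i)\phi(g_i)^{\mathsf T}-\Phi(K)$. Outside an event of probability $2^{5M^2}e^{-4ns}$,*

$$
\begin{gathered}
\|\eta\|_\infty\le3\sqrt s,\qquad\Delta_1(\eta)+\Delta_2(\eta)\lesssim\sqrt{s\Delta(K)},\\
\Delta_3(\eta)\lesssim\sqrt{s\|\widetilde K\|_\infty\Delta(K)}+s\sqrt{\Delta(K)}+s^{5/4}.
\end{gathered}\tag{7}
$$

*Proof.* The first bound is Hoeffding's inequality.

For the others, replace the absolute values in $\Delta_1,\Delta_2,\Delta_3$ by arbitrary signs. Each of these seminorms is then the maximum of at most $2^{4M^2}$ linear functionals. Fix one such functional $\Lambda$, put $\psi(g)=\Lambda(\phi(g)\phi(g)^{\mathsf T})$, and abbreviate $\Delta=\Delta(K)$. We have $|\psi|\le2$ and

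$$
|\partial_p\psi|+|\partial_p^2\psi|\le B/M,\qquad|\partial_p\partial_{p'}\psi|\le B/M^2
$$

for $p,p'$ in different pairs.

*Exponential moment.* The law $\mathcal N(0,K^\circ)$ is invariant under swaps. For fixed $g$, the average of $\psi$ over swaps is zero, and swapping one pair changes $\psi$ by at most $B/M$. The bounded differences inequality gives $\mathbb Ee^{\beta\psi}\le e^{B\beta^2/M}$ under this law.

Now interpolate along $K^\circ+\alpha\widetilde K$. By (4),

$$
\Big|\frac d{d\alpha}\log\mathbb Ee^{\beta\psi}\Big|\le\sup_g\sum_{p,p'}|\widetilde K_{pp'}|\big(\beta^2|\partial_p\psi\,\partial_{p'}\psi|+|\beta|\,|\partial_p\partial_{p'}\psi|\big)\le B(\beta^2+|\beta|)\Delta.
$$

Taking $\beta=\pm\Delta^{-1/2}$, we obtain under $\mathcal N(0,K)$

$$
\mathbb Ee^{|\psi|/\sqrt\Delta}\le B,\qquad\text{and hence}\qquad\mathbb E\psi^2\le B\Delta.\tag{8}
$$

*A smaller variance for $\Delta_3$.* In this case $\psi$ is a signed average of products $Y_aY_b$, where $Y_a=\frac12(\phi(g_{a+})-\phi(g_{a-}))$. For distinct $a_1,\dots,a_4$,

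$$
\mathbb E\prod_{i=1}^4Y_{a_i}=\frac1{16}\sum_\sigma\sigma_1\sigma_2\sigma_3\sigma_4\,\mathbb E\prod_{i=1}^4\phi(g_{(a_i,\sigma_i)}).
$$

Expand each expectation on the right to first order around the corresponding $4\times4$ submatrix of $K^\circ$. That submatrix does not depend on $\sigma$, and each entry of $\widetilde K$ depends on at most two of the signs. So the constant and linear terms cancel in the sum. The remainder is at most $B\sum\widetilde K_{pp'}^2$, summed over the indices in these four pairs.

Quadruples with a repeated index form a fraction $O(1/M)$ of all quadruples. Averaging gives

$$
\mathbb E\psi^2\le B\big(\|\widetilde K\|_\infty\Delta+1/M\big).\tag{9}
$$

*Tail bound.* Put $\bar\psi=\psi-\mathbb E\psi$ and $w=\mathbb E\psi^2+s^2$. By Jensen's inequality, the first bound in (8) also holds for $\bar\psi$. For $0<\beta\le1/(m\sqrt\Delta)$, splitting at $|\bar\psi|=m\sqrt\Delta$ gives

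$$
\mathbb E[\bar\psi^2e^{\beta|\bar\psi|}]\le e\,\mathbb E\psi^2+Be^{-m/2}\le Bw.
$$

Thus $\log\mathbb Ee^{\beta\bar\psi}\le B\beta^2w$. Choose $\beta=\min\{\sqrt{s/w},1/(m\sqrt\Delta)\}$. By Chernoff's bound, outside an event of probability $e^{-4ns}$,

$$
\Lambda(\eta)=\frac1n\sum_i\bar\psi(g_i)\le\frac{4s}\beta+B\beta w\le B\big(\sqrt{sw}+ms\sqrt\Delta\big).
$$

Insert (8) or (9), use $s^2\le1/M\le s^{3/2}$, and take a union bound over $\Lambda$. ∎

### C.3 The perturbed covariance recursion

The next lemma is deterministic. Let $X_t$ be the matrix with entries $\langle x_t^p,x_t^{p'}\rangle$.

**Lemma C.3.** *Fix a regular sample. For $0\le t<T$, let $K_t\succeq0$ have diagonal entries in $[\nu_F,\nu_W+\nu_F+1]$, and let $G_t=\Phi(K_t)+\eta_t$, where $(K_t,\eta_t)$ satisfies (7). Suppose that*

$$
\|K_{t+1}-\nu_WG_t-\nu_FX_{t+1}\|_\infty\le s^2\qquad(0\le t<T-1).\tag{10}
$$

*Then $\Delta_3(G_{T-1})\lesssim s^{79/64}$.*

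*Proof.* **Step 1: variances.** By (A1), the map $q\mapsto\nu_WV(q)+\nu_F$ is a contraction in the coordinate $\log q$, with factor at most $\ell_0=\nu_W/(\nu_W+\nu_F)$. It therefore has a unique fixed point $q_*$, and $|\nu_WV'(q_*)|\le\ell_0$. The diagonal entries of $K_t$ follow this map with errors $O(\sqrt s)$. Hence

$$
|K_{t,pp}-q_*|\le B\sqrt s\qquad(t\ge t_1).\tag{11}
$$

**Step 2: correlations.** Put $u=\nu_F/q_*$. Let $\kappa(\rho)=\frac{\nu_W}{q_*}\mathbb E\phi(g)\phi(g')$, where $g,g'$ have variance $q_*$ and correlation $\rho$. This is a power series with nonnegative coefficients, with $\kappa(1)=1-u$ and $\kappa'(1)=\chi$. Since $\phi$ is bounded and nonconstant, $\kappa$ is strictly convex on $[0,1]$. Since $\phi$ is not even, $\kappa<\kappa(1)$ on $[-1,1)$.

Fix $a\ne b$. For each of the four choices $p=(a,\sigma)$, $p'=(b,\sigma')$, let $\rho_t=K_{t,pp'}/\sqrt{K_{t,pp}K_{t,p'p'}}$. By (10) and (11),

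$$
\rho_{t+1}=\kappa(\rho_t)+u\gamma^{ab}_{t+1}+O(\sqrt s)\qquad(t\ge t_1).\tag{12}
$$

Let $t\ge t_1+2$ be good. Then (12) gives $\rho_{t-1}\le1-u\delta/4$ and $\rho_t\ge-1+u\delta/4$. The first inequality keeps $\kappa(\rho_{t-1})$ a fixed distance below $1-u$. Thus $|\rho_t|\le\rho^*$ for a constant $\rho^*<1$.

We claim that for $t\ge t_2$, all four correlations lie in an interval on which $|\kappa'|\le\ell_t$, where $\ell_t\le1$ always and $\ell_t\le1-c$ at good times.

If $\chi\le1$, use $[-\rho^*,\rho^*]$ at good times and $[-1,1]$ otherwise. Strict convexity gives $\kappa'(\rho^*)<1$.

If $\chi>1$, the convex function $\kappa(\rho)+u-\rho$ has a zero $\rho^0\in(0,1)$ with $\kappa'(\rho^0)<1$, and it is negative on $(\rho^0,1)$. Choose $\bar\rho\in(\rho^0,1)$ with $\kappa'(\bar\rho)<1$. By (12),

$$
|\rho_{t+1}|\le\kappa(|\rho_t|)+u+O(\sqrt s).
$$

After a good time, $|\rho_t|$ therefore decreases by a fixed amount per step until it is at most $\bar\rho$, and it then stays there. By regularity this happens before $t_2$. So we can use $[-\bar\rho,\bar\rho]$, and the claim follows.

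For large $B_1$, regularity now gives $\prod_{t\in[t_k,t_{k+1})}\ell_t\le s^2$ for $2\le k\le11$. Consequently, if $0\le v_{t_k}\le B$ and $0\le v_{t+1}\le\ell_tv_t+\zeta_t$ for $t\ge t_k$, with $\zeta_t\ge0$, then

$$
v_t\le Bs^2+\sum_{t'=t_k}^{t-1}\zeta_{t'}\qquad(t\ge t_{k+1}).\tag{13}
$$

The sum has at most $12m$ terms. Apply (13) to the absolute difference of any two of the four correlations. The input term in (12) cancels, and with (11) we obtain

$$
\|\widetilde K_t\|_\infty\lesssim\sqrt s\qquad(t\ge t_3).\tag{14}
$$

**Step 3: linearization.** For $t\ge t_3$ and $p,p'$ as above, expand $\Phi$ around $K_t^\circ$:

$$
\nu_W\Phi(K_t)_{pp'}=A_0+A_1\widetilde K_{t,pp}+A_2\widetilde K_{t,p'p'}+J\widetilde K_{t,pp'}+\mathcal R_{t,pp'}.\tag{15}
$$

The coefficients are bounded and depend on $t,a,b$, but not on the signs. By (4), (11) and (14), the derivative in the off-diagonal entry is $\kappa'(\rho_t)+O(m\sqrt s)$, for any one of the four correlations. We fix one of them, take $J=\kappa'(\rho_t)$, and move the difference into the remainder. Then

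$$
|J|\le\ell_t,\qquad|\mathcal R_{t,pp'}|\lesssim\sqrt s\,\big(|\widetilde K_{t,pp}|+|\widetilde K_{t,p'p'}|+|\widetilde K_{t,pp'}|\big)\lesssim s.\tag{16}
$$

On the diagonal, expanding $V$ around $q_*$ gives

$$
\Delta_1(K_{t+1})\le\ell_0\Delta_1(K_t)+\nu_W\Delta_1(\eta_t)+Bs.\tag{17}
$$

**Step 4: improving the exponent.** Suppose that $\Delta(K_t)\lesssim s^\alpha$ for $t\ge t_k$, where $\alpha\le1$ and $3\le k\le9$. By (7), $\Delta_1(\eta_t)+\Delta_2(\eta_t)\lesssim s^{(1+\alpha)/2}$ at these times. Then (17) gives $\Delta_1(K_t)\lesssim s^{(1+\alpha)/2}$ for $t\ge t_{k+1}$.

Since $\widetilde X_{t+1}=0$, equations (10), (15) and (16) give

$$
|\widetilde K_{t+1,pp'}|\le\ell_t|\widetilde K_{t,pp'}|+B\big(|\widetilde K_{t,pp}|+|\widetilde K_{t,p'p'}|+|\widetilde\eta_{t,pp'}|+m^Bs\big).
$$

Apply (13) from time $t_{k+1}$ and average over $p,p'$. This yields $\Delta(K_t)\lesssim s^{(1+\alpha)/2}$ for $t\ge t_{k+2}$.

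By (14), we may start with $k=3$ and $\alpha=1/2$. Four repetitions give

$$
\Delta(K_t)\lesssim s^{31/32}\qquad(t\ge t_{11}).\tag{18}
$$

**Step 5: the double difference.** For $t\ge t_{11}$, equations (7), (14) and (18) give $\Delta_3(\eta_t)\lesssim s^{79/64}$. Equations (16) and (18) give $\Delta_3(\mathcal R_t)\lesssim s^{47/32}$.

The operation $[\,\cdot\,]_{ab}$ annihilates $X_{t+1}$ and the first three terms of (15). Therefore

$$
|[K_{t+1}]_{ab}|\le\ell_t|[K_t]_{ab}|+|[\mathcal R_t]_{ab}|+\nu_W|[\eta_t]_{ab}|+s^2.
$$

Apply (13) from time $t_{11}$ and average to get $\Delta_3(K_{T-1})\lesssim s^{79/64}$. One more use of (15), together with the bound on $\Delta_3(\eta_{T-1})$, gives the same estimate for $G_{T-1}$. ∎

### C.4 Shared Gaussian weights

Fix a regular sample. We show that in the Gaussian model

$$
P_0(\widehat\Omega>s^{1.23}/4)\le2e^{-3ns}.\tag{19}
$$

Let $D=2MT$ and $\epsilon=s^2B_2^{-T}$, with $B_2$ large. The width hypothesis of Lemma B.1 ensures that $D^2\le n$, and that $D^2\log(nD/\epsilon)$ is at most any prescribed constant multiple of $ns$.

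For this argument only, add independent noise $\epsilon\xi_t^p$, with $\xi_t^p\sim\mathcal N(0,I_n)$, to each pre-activation in (1). Collect the resulting pre-activations in $Z\in\mathbb R^{n\times D}$. Define

$$
\Sigma(Z)_{(t,p),(t',p')}=\frac{\nu_W}n\langle h^p_{t-1},h^{p'}_{t'-1}\rangle+\nu_F\langle x^p_t,x^{p'}_{t'}\rangle+\epsilon^2\mathbf 1_{(t,p)=(t',p')},
$$

where $h_t^p=\phi(z_t^p)$ and $h^p_{-1}=0$.

Given $(W,F)$, the density of $Z$ is a product of Gaussian transition densities. Hold its argument $Z$ fixed and integrate over the independent rows of $(W,F)$. This shows that the marginal density of $Z$ is exactly

$$
\prod_{i=1}^n\varphi_{\Sigma(Z)}(Z_i),\tag{20}
$$

where $Z_i$ is row $i$ and $\varphi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$.

Round the entries of $\Sigma(Z)$ to multiples of $\zeta=\epsilon^2/(2nD^2)$ and add $D\zeta I$. Call the result $\widehat\Sigma(Z)$. Then

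$$
0\preceq\widehat\Sigma-\Sigma\preceq\frac{\epsilon^2}{nD}I\preceq\frac{\Sigma}{nD}.
$$

Hence $\varphi_\Sigma\le e^{1/(2n)}\varphi_{\widehat\Sigma}$ pointwise. The matrix $\widehat\Sigma$ takes values in a set $\mathcal K$ of size at most $(B/\zeta)^{D^2}$. By (20), for any measurable sets $\mathcal A_\Gamma$ indexed by $\Gamma\in\mathcal K$,

$$
\mathbb P\big(Z\in\mathcal A_{\widehat\Sigma(Z)}\big)\le2\sum_{\Gamma\in\mathcal K}\mathcal N(0,\Gamma)^{\otimes n}(\mathcal A_\Gamma).
$$

Let $\mathcal A_\Gamma$ be the set of $Z$ for which (7) fails at some time $t$, with $K$ the time-$t$ diagonal block of $\Gamma$ and $g_i$ the time-$t$ part of $Z_i$. By Lemma C.2, the right side is at most

$$
2|\mathcal K|\,T\,2^{5M^2}e^{-4ns}\le e^{-3ns}.
$$

Outside this event, the diagonal blocks $K_t$ of $\widehat\Sigma(Z)$ and the Gram matrices $G_t$ of the noisy network satisfy the hypotheses of Lemma C.3. Since $79/64>1.23$, we get $\Delta_3(G_{T-1})\le s^{1.23}/8$ for small $s$.

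It remains to remove the noise. Outside an event of probability $(D+1)e^{-2n}$, we have $\|W\|\le4\sqrt{\nu_Wn}$ and all $\|\xi_t^p\|\le3\sqrt n$. Each step of (1) then has a bounded Lipschitz constant. For large $B_2$, the final hidden states with and without noise differ by at most $B_2^T\epsilon\sqrt n=s^2\sqrt n$. Their Gram entries differ by at most $2s^2$, which proves (19).

### C.5 Shared orthogonal weights

We couple the two models, keeping the same regular sample. Write an $n\times n$ standard Gaussian matrix as $UR$, its QR decomposition. Then $U$ is Haar orthogonal and independent of the upper triangular matrix $R$. The entries of $R$ are independent. Those above the diagonal are standard Gaussian, and $R_{ii}$ has the chi distribution with $n-i+1$ degrees of freedom.

Run the Gaussian network on the sample, revealing its matrix $W'$ as needed. There are at most $D$ matrix–vector products, which we order by time. Before product $k$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ so that the vector being multiplied lies in the span of $e_1,\dots,e_k$. Let $W'e_k$ be $\sqrt{\nu_W}$ times column $k$ of $UR$. Complete the $e_k$ by a fixed rule to an orthogonal matrix $E$, and set

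$$
W'=\sqrt{\nu_W}\,URE^{\mathsf T},\qquad W=\sqrt{\nu_Wn}\,UE^{\mathsf T}.
$$

Each $e_k$ depends only on $F$ and the earlier columns of $UR$. By rotational invariance, $(W',F)$ has the law of the Gaussian model. Given $(F,R)$, each $e_k$ depends only on the earlier columns of $U$, so $UE^{\mathsf T}$ is conditionally Haar. Thus $(W,F)$ has the law of the orthogonal model and is independent of $R$.

Let $\mathcal E$ be the event that every entry in the leading $D\times D$ block of $R-\sqrt nI$ has absolute value at most $\epsilon/D$. Since $D^2\le n$, the random entries of this block have densities bounded below on $[-1,1]$. Hence

$$
\mathbb P(\mathcal E)\ge(c\epsilon/D)^{D^2}\ge e^{-ns}.
$$

On $\mathcal E$, we have $\|(W'-W)h\|\le\epsilon\sqrt{\nu_W}\|h\|$ for every vector $h$ that the Gaussian network multiplies. The Lipschitz estimate of Appendix C.4 then shows that the two values of $\widehat\Omega$ differ by at most $2s^2$. By independence and (19), the orthogonal model satisfies

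$$
P_0(\widehat\Omega>s^{1.23}/2)\le\frac{2e^{-3ns}}{\mathbb P(\mathcal E)}\le2e^{-2ns}.\tag{21}
$$

By (19), the final bound also holds in the Gaussian model.

### C.6 Proof of Lemma B.1

Fix weights with $\Omega>s^{1.23}$, and let the sample be random. The estimate $\widehat\Omega$ is a U-statistic of order two whose kernel takes values in $[0,1]$. Its mean is $\Omega$ and its variance is at most $2\Omega/M$. By Chebyshev's inequality,

$$
\mathbb P(\widehat\Omega\le\Omega/2)\le\frac8{M\Omega}\le\frac14.
$$

Together with Lemma C.1, this shows that with probability at least $1/2$ the sample is regular and $\widehat\Omega>s^{1.23}/2$. Fubini's theorem and (21) now give

$$
P_0(\Omega>s^{1.23})\le4e^{-2ns}\le e^{-ns}.\qquad∎
$$
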